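# Asymptotically Optimal Job Shop Scheduling and Packet Routing with Polylogarithmic Queues

Claude

*Autonomous unpublished manuscript*

We study how much intermediate storage is needed to approach the fluid lower bound $C_{\max}$ in off-line job shop scheduling and packet routing, when jobs may wait freely before their first stage. Consider any job shop with $N$ operations, at most $L$ per job, each of length at most $p_{\max}$. We construct, in randomized time polynomial in $N$, a schedule with makespan $C_{\max}+\tilde O(\sqrt{C_{\max}Lp_{\max}}+Lp_{\max})$ in which no intermediate queue ever holds more than $O(p_{\max}\log^{12}N)$ work. Here $\tilde O$ hides only powers of $\log N$. For packet routing on fixed simple paths, with queues of size $Q$ at least a constant times $\log^{12}N$, we obtain makespan $C_{\max}+\tilde O(\sqrt{C_{\max}L/Q}+LQ)$. We prove that this square root term is necessary in the worst case, up to logarithmic factors, when $Q\le 2^{-12}\sqrt L$ and $C_{\max}\ge LQ$. The algorithm extends to packet routing with path selection.

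## 1. INTRODUCTION

In a job shop, each job visits a prescribed sequence of machines, and the goal is to minimize the makespan, the time at which the last job finishes. Packet routing along fixed paths is the special case in which the machines are the edges of a network and all processing times equal one. The largest total load $C_{\max}$ of a machine is a lower bound on the makespan.

Bertsimas and Gamarnik [3] showed that this bound is attained when jobs are replaced by a fluid. In their fluid solution all intermediate queues are empty. Their synchronization algorithm converts it into a discrete schedule with makespan at most
$$C_{\max}+2\sqrt{C_{\max}U_{\max}L}+U_{\max}L,$$
where $L$ is the largest number of stages of a job and $U_{\max}$ is the largest machine load with one job of each type. The conversion uses queues of size up to $\sqrt{C_{\max}U_{\max}/L}+U_{\max}$. This raises the question whether discrete jobs can imitate both features of the fluid solution, keeping the bottlenecks busy while storing almost nothing.

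Earlier work achieves one feature or the other. Sevast'janov [14] and Bertsimas and Sethuraman [4] obtain additive errors independent of the number of jobs. These errors are polynomial in the number of machines or of job types, and the algorithms are not designed for small queues. Leighton, Maggs, and Rao [9] route packets with constant queues in time $O(C_{\max}+L)$, which loses a constant factor; Rothvoß [12] gives a simpler proof. For $C_{\max}\gg L$, Scheideler [13, Chap. 6], as quoted in [12], obtains makespan $(1+o(1))C_{\max}$ with queues of size $O(C_{\max}/L)$. Trade-offs between throughput and storage in on-line models are studied by Giaccone, Leonardi, and Shah [7] and by Miller, Patt-Shamir, and Rosenbaum [10]. We know of no earlier result for general networks that combines the leading constant one with queues polylogarithmic in the size of the instance.

We prove that such queues suffice in every job shop. If there are $N$ operations, each of length at most one, then for every $\varepsilon\in(0,1]$ we construct a schedule with makespan $(1+\varepsilon)C_{\max}+O(\varepsilon^{-1}L\log^9N)$ and intermediate queues holding $O(\log^{12}N)$ work. The queue bound does not depend on $\varepsilon$. All jobs may be different, and they may revisit machines. Optimizing $\varepsilon$ gives the square root error of [3], with $U_{\max}$ replaced by a polylogarithmic factor.

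We also show that this square root is the true price of small queues. For packets and queues of size $Q$, the worst-case excess of the makespan over $C_{\max}$ is
$$\sqrt{C_{\max}L/Q}$$
up to powers of $\log N$, provided that $Q$ lies between suitable constant multiples of $\log^{12}N$ and $\sqrt L$, and that $C_{\max}\ge LQ^3$. In this range, therefore, no additive error independent of the congestion is possible.

Our algorithm rounds a random half of the jobs and perturbs the fluid schedule of the other half to cancel the rounding error. It repeats this until no fluid is left. The remaining fluid can cancel the error only if it holds some stock in the right places, and a greedy procedure finds such places without overloading any queue.

Several ingredients come from elsewhere. Delays at many scales go back to [9]. Repeated halving appears in matrix sampling [5], and passing errors to a shrinking remainder resembles iterative absorption [8]. The analysis of the greedy procedure combines the determinant argument of Cohen, Musco, and Pachocki [6] with a level-set argument of the kind used by Azar, Naor, and Rom [1].

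Section 2 fixes the notation. Section 3 introduces periodic fluid schedules and the greedy procedure. Section 4 presents and analyzes the algorithm. Section 5 treats packet routing with fixed paths, including the lower bound, and Section 6 treats path selection. Section 7 lists what remains open.

## 2. PROBLEM FORMULATION AND NOTATION

There are $J$ machines, each used by some job. Job $i$ has stages $k=1,\dots,J_i$, to be performed in order. Stage $k$, also called operation $(i,k)$, occupies machine $\sigma_{i,k}$ without interruption for time $p_{i,k}>0$. A machine performs one operation at a time. Let
$$N=\sum_iJ_i,\qquad L=\max_iJ_i,\qquad p_{\max}=\max_{i,k}p_{i,k},\qquad \Lambda=\lceil\log_2N\rceil+1 .$$
The congestion of a machine is the total processing time of its operations, and $C_{\max}$ is the largest congestion. The minimum makespan $C^*$ with unlimited storage satisfies $C^*\ge C_{\max}$.

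For $k\ge2$, operation $(i,k)$ is *queued* at its machine from the completion of $(i,k-1)$ until its own start. A schedule has *queues at most $Q$* if the operations queued at any one machine never have total processing time above $Q$. For integer processing times this also bounds the number of queued jobs. As in [3], jobs that have not started are not counted.

Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^J$, and let $a_{i,k}=p_{i,k}\mathbf e_{\sigma_{i,k}}$. A *segment* $A$ is a nonempty set of consecutive stages of one job $i$, and $a_A=\sum_{k\in A}a_{i,k}$. We write $[k,k')$ for the segment $\{k,\dots,k'-1\}$. For a positive definite matrix $M$, let $\|v\|_M=(v^\top Mv)^{1/2}$. The identity matrix is $\mathbf I$, and $\preceq$ is the semidefinite order.

All constants in the $O(\cdot)$ notation are absolute. Running times count real arithmetic operations and draws of uniform random variables at unit cost.

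We use two tail bounds. If $Y_i$ are independent, have mean zero, satisfy $|Y_i|\le R$, and have total variance at most $V$, then Bernstein's inequality states that
$$\Pr\Big(\Big|\sum_i Y_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$
If $H_i$ are fixed symmetric $J\times J$ matrices and $\xi_i$ are independent uniform signs, then by [15, Theorem 1.2],
$$\Pr\Big(\lambda_{\max}\Big(\sum_i\xi_iH_i\Big)\ge x\Big)\le J\exp\Big(-\frac{x^2}{2\|\sum_iH_i^2\|}\Big).\tag{1}$$

Until the statement of Theorem 1, time is scaled so that $p_{\max}=1$.

## 3. PERIODIC FLUID SCHEDULES

### 3.1. Rounding a Single Job

Fix a positive integer $P$ and imagine that a job is produced once every $P$ time units. We omit its index. A *fluid schedule* for the job consists of spacings $\delta_k>0$ and $P$-periodic functions $g_k$, one for each stage. With $\theta_k=\delta_1+\dots+\delta_k$, the cumulative amount of fluid that has passed stage $k$ at time $t$ is
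$$x_k(t)=\frac{t-\theta_k+g_k(t)}{P}.$$
The schedule is *regular* if all $\theta_k\le P$, every $g_k$ is $\frac12$-Lipschitz, and $|g_k(t)-g_{k-1}(t)|\le\delta_k/2$ for all $t$ and $k\ge2$.

A regular schedule is rounded as follows. Put $g(\theta_k,t)=g_k(t)$. Interpolate linearly in the first argument, and extend by constants outside the range of the $\theta_k$. Then $g$ is $\frac12$-Lipschitz in each argument. Draw $\omega$ uniformly from $[0,P)$, and for each integer $m$ let $y_m(t)$ be the unique solution $y$ of
$$t-y+g(y,t)=\omega+mP.\tag{2}$$
This is the position of copy $m$ of the job. Stage $k$ of that copy is *released* at the first integer time $t$ with $y_m(t)\ge\theta_k$.

For a function $f$ that is constant near $+\infty$ and near $-\infty$, define
$$\langle f\rangle(t)=\sum_m\big(f(y_m(t))-f(y_m(0))\big).$$
Only finitely many terms are nonzero. Let $b(y)=\sum_{k:\theta_k\le y}a_k$. For integers $t<t'$, the vector $\langle b\rangle(t')-\langle b\rangle(t)$ is the work released to the machines during $(t,t']$.

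**PROPOSITION 1.** *A regular fluid schedule has the following properties.*

(a) *The difference quotients of $y_m$ lie in $[\frac13,3]$, and $y_m(t)=y_0(t-mP)$. At most seven of the points $y_m(t)$ lie in $[-P,P]$.*

(b) *For measurable $h\ge0$, we have $\mathbb E\sum_mh(y_m(t))\le\frac3{2P}\int h$.*

(c) *We have $\mathbb E\langle b\rangle(t)=\sum_ka_k(x_k(t)-x_k(0))$. For every $f$ as above, $\langle f\rangle-\mathbb E\langle f\rangle$ is $P$-periodic.*

*Proof.* The left side of (2) has slopes in $[\frac12,\frac32]$ as a function of $t$, and in $[-\frac32,-\frac12]$ as a function of $y$. It increases by $P$ when $t$ does. This gives the first sentence of (a). Consecutive copies are therefore at least $P/3$ apart, which gives the second.

The points $\omega+mP$ have expected density $1/P$ on the line, so a change of variables gives (b).

The coefficient of $a_k$ in $\langle b\rangle(t)$ is $\lfloor x_k(t)-\omega/P\rfloor-\lfloor x_k(0)-\omega/P\rfloor$, whose mean is $x_k(t)-x_k(0)$. Finally, $\langle f\rangle(t+P)-\langle f\rangle(t)=f(+\infty)-f(-\infty)$ is not random. ∎

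We will split the rounding error by time scale. A *scale* is a power of two $T$ with $1\le T\le P$, and $T^*$ is the largest scale. Define
$$b_T(y)=\frac1T\int_0^Tb(y+u)\,du,\qquad f_T=b_T-b_{2T}\ \ (T<T^*),\qquad f_{T^*}=b_{T^*}.$$
Then, coordinatewise,
$$\sum_Tf_T=b_1,\qquad b(y)\le b_1(y)\le b(y+1).\tag{3}$$

### 3.2. Choosing Where Jobs Wait

The next proposition marks the stages before which extra waiting will be inserted. Few marks fall on any one machine, and yet every segment between marks is short in a norm defined by the selected segments.

**PROPOSITION 2.** *Let $S$ be a set of jobs, let $w,\kappa\in(0,1]$, and let $s\ge1/\kappa$. In polynomial time one can mark stages and select disjoint segments, called blocks, of the jobs in $S$ so that the following hold with*
$$M=s^2\mathbf I+w\sum_{A\text{ a block}}a_Aa_A^\top .$$

(a) *The first stage of a block is marked and its other stages are not. The stage following a block, if there is one, is marked. Each job has at most twice as many marks as blocks.*

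(b) *If no stage of a segment $A$ of a job in $S$ is marked, except possibly the first, then $\|a_A\|_{M^{-1}}\le3\kappa$.*

(c) *Every block satisfies $\|a_A\|_2>s\kappa/\Lambda$.*

(d) *Each machine carries $O(\Lambda^4/(w\kappa^2))$ marked stages.*

*Proof.* Let $\tau=\lceil16\Lambda^3/(w\kappa^2)\rceil$. A machine that currently has $n$ marks has *level* $\lfloor n/\tau\rfloor$. The level of a stage is that of its machine.

Start with $M=s^2\mathbf I$ and treat the jobs in turn. For job $i$, set $z=J_i+1$ and repeat the following step.

Find the largest $k<z$ with $\|a_{[k,z)}\|_{M^{-1}}>\kappa$. If there is none, go to the next job. Otherwise form the chain $k=k_0<k_1<\dots<k_n=z$, where $k_{h+1}$ is the first stage strictly between $k_h$ and $z$ whose level is lower than that of $k_h$, or is $z$ if there is no such stage. Among the segments $[k_h,k_{h+1})$, choose one of largest $M^{-1}$-norm and make it a block $A$. Add $wa_Aa_A^\top$ to $M$. Mark $k_h$, and also mark $k_{h+1}$ if it is smaller than $z$. Then set $z=k_h$.

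Property (a) is immediate. For (b), note that at the start of a step $\|a_{[u,z)}\|_{M^{-1}}$ is at most $\kappa$ for $u>k$, and at most $\kappa+1/s\le2\kappa$ for $u=k$. Hence every segment inside $[k,z)$ has norm at most $3\kappa$. The same holds inside $[1,z)$ when we leave the job. Since $M$ only increases, these bounds persist. Each segment in (b) lies between two consecutive values of $z$, or before the last value. This proves (b).

We next show by induction that every block has $M^{-1}$-norm greater than $\kappa/\Lambda$ when it is chosen. Assume this for the blocks chosen so far.

For a set $F$ of machines, let $n_F$ be the number of these blocks that use only machines in $F$, and define $M_F$ like $M$ using only those blocks. At every moment $M_F\preceq M$. Adding such a block thus multiplies $\det M_F$ by
$$1+w\,a_A^\top M_F^{-1}a_A\ge1+w\kappa^2/\Lambda^2 .$$
At most $|F|$ eigenvalues of $M_F/s^2$ differ from one, and each is at most $1+N^2$. Taking logarithms gives
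$$n_F\le\frac{4\Lambda^3|F|}{w\kappa^2}\le\frac{\tau|F|}4 .$$

Let $F_\ell$ be the set of machines whose current level is at least $\ell$. Whenever a machine of level $\ell$ receives a mark, the new block uses only machines of level at least $\ell$, by the construction of the chain. A step creates at most two marks, and they lie on different machines. Each machine of $F_{\ell+1}$ received $\tau$ marks while at level $\ell$. Therefore
$$\tau|F_{\ell+1}|\le2n_{F_\ell}\le\tau|F_\ell|/2 .$$
It follows that no level exceeds $\log_2J$. The next chain thus has at most $\Lambda$ segments, and the triangle inequality completes the induction.

Property (c) follows because $M\succeq s^2\mathbf I$. No machine has more than $\Lambda\tau$ marks, which gives (d). ∎

## 4. AN ALGORITHM FOR THE JOB SHOP SCHEDULING PROBLEM

Let $\kappa=c/\Lambda^3$, where $c>0$ is a small absolute constant fixed below. We assume that $N$ exceeds a sufficiently large constant. The algorithm has two parameters, $\varepsilon\in[1/N,1]$ and $B\in[\kappa^{-2},N]$. Put
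$$\Theta=6BL+\frac{12\Lambda^3L}{\kappa^2\varepsilon}.\tag{4}$$
If no job visits a machine twice, we may instead put
$$\Theta=6BL+\frac{3\Lambda^4L}{\kappa^4\varepsilon B}.\tag{5}$$
The period is $P=\lceil\max\{(1+\varepsilon)C_{\max},\Theta\}\rceil$. Since $P\le N^3$, there are at most $3\Lambda$ scales. The tolerance at scale $T$ is
$$s_T=\kappa(B+\varepsilon T)\ge1/\kappa .$$

**THE COMPENSATION ALGORITHM.** Let $S_0$ be the set of all jobs. Set $\delta_{i,k}=6B$ and $g_{i,k}=0$ for all operations. Perform Steps 1–4 for $r=0,\dots,2\Lambda-1$, and then Step 5.

1. *Spacing.* For each scale $T$, apply Proposition 2 to $S_r$ with $w=T/P$ and $s=s_T$. Add $T$ to $\delta_{i,k}$ for every marked stage.

2. *Halving.* Form $S_{r+1}$ by keeping each job of $S_r$ independently with probability $\frac12$. Using the current spacings, give each segment $A$ of a job $i\in S_r$ the weight
$$\nu_T(A)=T\cdot1\{A\text{ is a block for }(r,T)\}+\operatorname{meas}\big\{x:\{k:x<\theta_{i,k}\le x+T\}=A\big\}.$$
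Let $H_{i,T}=\frac1P\sum_A\nu_T(A)a_Aa_A^\top$, where the sum is over the segments of job $i$, and put
$$M_{r,T}=s_T^2\mathbf I+\sum_{i\in S_r}H_{i,T},\qquad\Sigma_{r,T}=s_T^2\mathbf I+\sum_{i\in S_{r+1}}H_{i,T}.$$

3. *Rounding.* Round the jobs of $S_r\setminus S_{r+1}$ independently, as in Section 3.1. Writing $f_{i,T}$ for the function $f_T$ of job $i$, put
$$Z_{r,T}(t)=\sum_{i\in S_r\setminus S_{r+1}}\big(\langle f_{i,T}\rangle(t)-\mathbb E\langle f_{i,T}\rangle(t)\big)$$
for integer $t$, and interpolate linearly. Each expectation is over the variable $\omega$ of that job alone.

4. *Compensation.* For each stage $k$ of each job $i\in S_{r+1}$, subtract from $g_{i,k}(t)$ the quantity
$$\sum_T\sum_{A\ni k}\nu_T(A)\,a_A^\top\Sigma_{r,T}^{-1}Z_{r,T}(t),$$
where $A$ ranges over the segments of job $i$.

5. *Execution.* Of each job, keep the unique copy whose first stage is released in $[0,P)$. Each machine processes the kept operations in order of release, and is idle only when no released operation is waiting.

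The algorithm fails if a fluid schedule is not regular when it is to be rounded, or if $S_{2\Lambda}$ is nonempty. All functions involved are piecewise linear with polynomially many pieces per period, and the expectations are integrals of piecewise linear functions. The running time is therefore polynomial in $N$.

**PROPOSITION 3.** *With probability at least $\frac12$, the compensation algorithm produces a feasible schedule with makespan at most $(1+\varepsilon)C_{\max}+5\Theta$ and queues $O(B+\Lambda^{12})$.*

*Proof.* There are at most $6\Lambda^2$ pairs $(r,T)$. The set $S_{2\Lambda}$ is empty with probability at least $1-1/N$.

*Spacings and weights.* By Proposition 2(c), a block has $\|a_A\|_2>\kappa^2(B+\varepsilon T)/\Lambda$. Since $\|a_A\|_2\le|A|$, it has at least $\kappa^2\varepsilon T/\Lambda$ stages. If no job revisits a machine, then $\|a_A\|_2^2\le|A|$, and a block has at least $4\kappa^4B\varepsilon T/\Lambda^2$ stages. Each block adds at most $2T$ to the spacings of its job. Summing over $(r,T)$, we find that with either (4) or (5),
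$$\theta_{i,k}\le\Theta\le P\quad\text{at all times}.\tag{6}$$
By Proposition 2(d), the final spacings satisfy, for each machine $j$,
$$\frac1P\sum_{(i,k):\,\sigma_{i,k}=j}p_{i,k}\delta_{i,k}\le6B+O(\Lambda^6/\kappa^2)=O(B+\Lambda^{12}).\tag{7}$$

Fix $(r,T)$ and a job $i\in S_r$. Its weights satisfy
$$\sum_A\nu_T(A)\le3P,\qquad\sum_{A\ni k}\nu_T(A)\le2T,\qquad\sum_{A:\,|A\cap\{k-1,k\}|=1}\nu_T(A)\le4\delta_{i,k}.\tag{8}$$
Indeed, the windows $(x,x+T]$ contribute at most $\Theta+T$, $T$, and $2\delta_{i,k}$ to the three sums. The blocks contribute at most $\Theta$ to the first sum, since each has added $T$ to the spacing of its first stage. They contribute at most $T$ to the second. They contribute at most $2T$ to the third, and only if $k$ is marked, in which case $T\le\delta_{i,k}$.

A marked stage never shares a window with its predecessor. Also, $M_{r,T}$ dominates the matrix of Proposition 2. Parts (a) and (b) of that proposition thus give
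$$\|a_A\|_{M_{r,T}^{-1}}\le3\kappa\quad\text{whenever }\nu_T(A)>0.\tag{9}$$

*Halving.* Abbreviate $M=M_{r,T}$, $\Sigma=\Sigma_{r,T}$, and $Z=Z_{r,T}$. The positive semidefinite matrices $\tilde H_i=M^{-1/2}H_{i,T}M^{-1/2}$ have sum at most $\mathbf I$. By (8) and (9), each has trace at most $27\kappa^2$. Hence $\|\sum_i\tilde H_i^2\|\le27\kappa^2$.

Moreover, $\Sigma\succeq\frac12M-\frac12\sum_i\xi_iH_{i,T}$, where $\xi_i=-1$ if job $i$ is kept in $S_{r+1}$ and $\xi_i=1$ otherwise. Inequality (1) with $x=\frac12$ shows that
$$\Sigma\succeq M/4,\tag{10}$$
except with probability $Je^{-1/(216\kappa^2)}$.

*The rounding error.* Condition on everything that precedes Step 3 of round $r$, and suppose that all fluid schedules are regular. We claim that there is an absolute constant $K\ge1$, independent of $c$, with the following property. For any fixed $v\in\mathbb R^J$, with probability at least $1-2N^{-7}$,
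$$|v^\top(Z(t')-Z(t))|\le K\Lambda\,\|v\|_M\min\Big\{1,\frac{t'-t}T\Big\}\quad\text{for all integers }t<t'.\tag{11}$$

To prove this, let $\|v\|_M=1$. For a job $i$ being rounded, let $\phi_i(x)=v^\top(b(x+T)-b(x))$, with the function $b$ of that job, and let $\psi_i=v^\top f_{i,T}$. By (9) and the definition of $M$,
$$|\phi_i|\le3\kappa\le1,\qquad\sum_i\int\phi_i^2\le P .$$
For $T<T^*$ we have
$$\psi_i(y)=-\frac1{2T}\int_0^T\phi_i(y+u)\,du,\qquad T\psi_i'(y)=\frac{\phi_i(y)-\phi_i(y+T)}2 .$$
For $T=T^*$ we have $T\psi_i'=\phi_i$.

Let $h_i$ be $T\psi_i'$, or let it be $\psi_i$ with $T<T^*$. In each case $h_i$ is supported in $[-P,P]$, with $|h_i|\le1$ and $\int h_i^2\le\int\phi_i^2$. By Proposition 1 and the Cauchy–Schwarz inequality, the variables $Y_i(t)=\sum_m|h_i(y_m(t))|$ satisfy
$$Y_i(t)\le7,\qquad\sum_i\mathbb EY_i(t)^2\le7\cdot\frac3{2P}\sum_i\int\phi_i^2\le11 .$$

First take $h_i=T\psi_i'$. Proposition 1(a) gives
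$$T\,|\langle\psi_i\rangle(t+1)-\langle\psi_i\rangle(t)|\le3\int_t^{t+1}Y_i(u)\,du .$$
Thus $Tv^\top(Z(t+1)-Z(t))$ is a sum of independent centered variables, each bounded by $42$, with total variance at most $99$. By Bernstein's inequality it is $O(\Lambda)$ in absolute value, except with probability $N^{-10}$.

For $T<T^*$, the choice $h_i=\psi_i$ gives the same bound on the deviation of $\sum_i\sum_m\psi_i(y_m(t))$ from its mean. By periodicity, only $P\le N^3$ values of $t$ need to be considered. The two estimates give the two bounds in (11). For $T=T^*$, the first estimate suffices, because $Z$ has period $P<2T$. This proves the claim.

We apply (11) to two families of vectors, whose norms are bounded using (9) and (10):
$$\|\Sigma^{-1}a_A\|_M\le12\kappa\quad(\nu_T(A)>0),\qquad\|s_T^2\Sigma^{-1}\mathbf e_j\|_M\le2s_T.\tag{12}$$
There are at most $2N^2$ such vectors, and all are determined before Step 3. We now fix $c=1/(600K)$.

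*Regularity.* The function $Z$ is periodic and $Z(0)=0$. By (11) and (12), each coefficient $a_A^\top\Sigma^{-1}Z(t)$ in Step 4 is bounded by $\gamma=12K\Lambda\kappa$ and is $(\gamma/T)$-Lipschitz. By (8), the pair $(r,T)$ adds at most $2\gamma$ to the Lipschitz constant of $g_{i,k}$, and at most $4\gamma\delta_{i,k}$ to $|g_{i,k}-g_{i,k-1}|$. Spacings never decrease, and
$$6\Lambda^2\cdot4\gamma=288Kc<\tfrac12 .$$
Together with (6), this shows that the schedules remain regular as long as (10) and (11) have held in the earlier rounds. By induction and a union bound, they hold in all rounds with probability $1-o(1)$. We assume this from now on.

*Feasibility.* The pair $(r,T)$ changes $\frac1P\sum_{i,k}a_{i,k}g_{i,k}$ by $-(\Sigma-s_T^2\mathbf I)\Sigma^{-1}Z$. The final functions $g_{i,k}$ therefore satisfy
$$D(t):=\frac1P\sum_{i,k}a_{i,k}g_{i,k}(t)+\sum_{r,T}Z_{r,T}(t)=\sum_{r,T}s_T^2\Sigma_{r,T}^{-1}Z_{r,T}(t).\tag{13}$$
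Note that $s_T\min\{1,\Delta/T\}\le\kappa(B+\varepsilon\Delta)$. By (11) and (12), between integer times at distance $\Delta$ each coordinate of $D$ changes by at most
$$6\Lambda^2\cdot2K\Lambda\kappa(B+\varepsilon\Delta)=(B+\varepsilon\Delta)/50 .$$

Let $t<t'$ be integers and put $\Delta=t'-t+3$. For each job, (3) and Proposition 1(a) give
$$\langle b\rangle(t')-\langle b\rangle(t)\ \le\ \langle b_1\rangle(t')-\langle b_1\rangle(t-3)\ \le\ \langle b\rangle(t'+3)-\langle b\rangle(t-3).$$
By Proposition 1(c), the mean of the middle term is at most $\sum_ka_k\big(x_k(t')-x_k(t-3)+5/P\big)$. By (3), the deviations of the middle terms from their means add up, over all jobs, to $\sum_{r,T}(Z_{r,T}(t')-Z_{r,T}(t-3))$. Hence the work released to machine $j$ during $(t,t']$ is at most
$$\frac{C_{\max}}P(\Delta+5)+D_j(t')-D_j(t-3)\le\Big(1-\frac\varepsilon2\Big)\Delta+5+\frac{B+\varepsilon\Delta}{50}\le t'-t+B-1.\tag{14}$$
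Discarding copies in Step 5 preserves this bound.

Suppose that an operation is released at time $t$, in a busy period of its machine that began at the integer time $t_0$. Applying (14) to $(t_0-1,t]$ shows that it is completed by time $t+B$. The release times of consecutive stages of a job differ by at least $\delta_{i,k}/3-1\ge B$. The schedule is therefore feasible. Its makespan is at most
$$P+3\Theta+1+B\le(1+\varepsilon)C_{\max}+5\Theta .$$

*Queues.* Consider the queue of machine $j$ at time $t$. Its released operations will all be completed by time $t+B$, so they hold at most $B$ work. An unreleased operation $(i,k)$ in the queue has $\theta_{i,k-1}\le y_m(\lfloor t\rfloor)<\theta_{i,k}$ for the kept copy $m$. It thus suffices to bound, for integers $t\in[0,P)$, the sum over $i$ of
$$V_i=\sum_m\ \sum_{k\ge2:\,\sigma_{i,k}=j}p_{i,k}\,1\{\theta_{i,k-1}\le y_m(t)<\theta_{i,k}\}.$$

By Proposition 1, $0\le V_i\le7$ and $\mathbb EV_i\le\frac3{2P}\sum_{k:\sigma_{i,k}=j}p_{i,k}\delta_{i,k}$. The variables of the jobs rounded in one round are conditionally independent. By Bernstein's inequality, their sum is at most twice its conditional mean plus $O(\Lambda)$, except with probability $N^{-10}$. We take a union bound over $j$, $t$, and $r$, and sum over the rounds. Then (7) gives $\sum_iV_i=O(B+\Lambda^{12})$. ∎

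We now return to the original unit of time.

**THEOREM 1.** *For every job shop and every $\varepsilon\in(0,1]$, a randomized algorithm finds, in expected time polynomial in $N$, a schedule with queues $O(p_{\max}\Lambda^{12})$ and makespan*
$$C_H\le(1+\varepsilon)C_{\max}+O(\Lambda^9Lp_{\max}/\varepsilon).$$
*For a suitable $\varepsilon$,*
$$C_H\le C_{\max}+O\big(\Lambda^{9/2}\sqrt{C_{\max}Lp_{\max}}+\Lambda^9Lp_{\max}\big).\tag{15}$$
*With this choice, $C_H/C^*\to1$ along every sequence of instances with $C_{\max}/(\Lambda^9Lp_{\max})\to\infty$.*

*Proof.* If $N$ is bounded by a constant or $\varepsilon<1/N$, process the jobs one after another. This takes time at most $Np_{\max}$ and forms no queue.

Otherwise apply Proposition 3 with $B=\kappa^{-2}$ and (4). Check the output and repeat until the algorithm succeeds. For (15), take $\varepsilon=\min\{1,(\Lambda^9Lp_{\max}/C_{\max})^{1/2}\}$. ∎

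### 4.1. Queues Independent of the Number of Jobs

In the setting of [3], the jobs fall into types, with $n_i$ identical jobs of type $i$, and the processing times are integers. For a fixed accuracy, batching then removes the dependence on the numbers $n_i$.

**PROPOSITION 4.** *In this setting, let $\varepsilon\in(0,1]$ and $Y=2JU_{\max}/\varepsilon$. There is a schedule with queues $O(p_{\max}\log^{12}Y)$ and makespan $(1+O(\varepsilon))C_{\max}+O(Y^3)$.*

*Proof.* Divide the jobs into $h=\lceil C_{\max}/Y^4\rceil$ batches, each with at most $\lceil n_i/h\rceil$ jobs of type $i$. A batch has congestion at most $C_{\max}/h+U_{\max}$, and hence at most $Y^6$ operations.

We have $L\le JU_{\max}$ and $p_{\max}\le U_{\max}$. Theorem 1 therefore schedules a batch in time $(1+\varepsilon)C_{\max}/h+O(Y^3)$ with the stated queues. Run the batches one after another, and note that $hY^3\le\varepsilon C_{\max}+Y^3$. ∎

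Thus, for unit processing times, once $Q$ exceeds a constant times $\log^{12}(2JU_{\max})$, queues of size $Q$ cost at most a fraction $\exp(-\Omega(Q^{1/12}))$ of the long-run throughput.

## 5. THE PACKET ROUTING PROBLEM WITH FIXED PATHS

Each packet now follows a given simple path in a directed graph, and each edge carries one packet per unit of time. Here $L$ is the length of the longest path, $N$ is the total length of all the paths, and $Q$ bounds the number of packets in transit waiting for any one edge. Release times in our algorithm are integers, so packets move at integer times.

**THEOREM 2.** *There is an absolute constant $K_0$ such that, for every packet routing instance with fixed simple paths and every $Q\ge K_0\Lambda^{12}$, one can find in expected time polynomial in $N$ a schedule with queues at most $Q$ and makespan at most*
$$C_{\max}+O\big(\Lambda^8\sqrt{C_{\max}L/Q}+LQ\big).$$

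*Proof.* If $Q>N$ or $N$ is bounded by a constant, route the packets one after another.

Otherwise let $B$ be a sufficiently small constant multiple of $Q$. For large $K_0$ we have $B\ge\kappa^{-2}$, and the queues in Proposition 3 are at most $Q$. With (5), the makespan is at most
$$(1+\varepsilon)C_{\max}+O\Big(LQ+\frac{\Lambda^{16}L}{\varepsilon Q}\Big).$$
Take $\varepsilon=\min\{1,\Lambda^8\sqrt{L/(C_{\max}Q)}\}$, which is at least $1/N$, and use $\Lambda^{16}/Q\le Q$. ∎

### 5.1. A Lower Bound

We need sign vectors against which no short batch of packets can be balanced, even if the batch changes slightly along the way.

**PROPOSITION 5.** *Let $m\ge2^{14}$ be even, and let $m'=400m$. There are vectors $\chi_1,\dots,\chi_{m'}\in\{-1,1\}^m$, each with coordinate sum zero, that have the following property. If $n^0,\dots,n^{m'}\in\mathbb Z_{\ge0}^m$ satisfy*
$$\frac m8\le\|n^0\|_1\le\frac{3m}8,\qquad\sum_{k=1}^{m'}\|n^k-n^{k-1}\|_1\le\frac m{16\log_2m},\tag{16}$$
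*then $|\chi_k^\top n^k|\ge\sqrt m/16$ for at least $m'/32$ indices $k$.*

*Proof.* Choose the $\chi_k$ independently. For each, take a uniformly random perfect matching of the coordinates, and give the two members of each pair opposite signs at random.

Fix a sequence satisfying (16) and an index $k$. Then $r=\|n^k\|_1$ lies in $[m/16,m/2]$, so at least half of the entries of $n^k$ are zero. Let $V$ be the sum of the entries that are matched to a zero entry. We have $\mathbb EV\ge r/2$ and $V\le r$, so $V\ge r/4$ with probability at least $1/3$.

Given the matching, $\chi_k^\top n^k$ is a weighted sum of independent signs. Its variance is at least $V$, and its fourth moment is at most three times the square of its variance. By the Paley–Zygmund inequality, its square is at least $V/4$ with probability at least $3/16$. Hence $|\chi_k^\top n^k|\ge\sqrt m/16$ with probability at least $1/16$.

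By the Chernoff bound, the fixed sequence violates the conclusion with probability at most $e^{-m'/128}\le e^{-3m}$. A sequence is determined by $n^0$ and a list of unit changes. The number of sequences is therefore at most
$$4^m(2mm'+1)^{m/(16\log_2m)}\le8^m<e^{3m}.$$
A union bound completes the proof. ∎

**THEOREM 3.** *There is an absolute constant $c_0>0$ with the following property. For all integers $Q\ge1$, $L\ge2^{24}Q^2$, and $C_0\ge LQ$, there is a packet routing instance with simple paths of length at most $L$, congestion $C_{\max}\in[C_0,4C_0)$, and $N=O(C_{\max}^2)$, in which every schedule with queues at most $Q$ has makespan at least*
$$C_{\max}+c_0\sqrt{\frac{C_{\max}L}{Q\log(2Q)}} .$$

*Proof.* The instance consists of cells that are fed by a steady trickle of long-distance packets. A cell that contains few of these packets is forced to idle. If the cells contain many of them, their common last edge falls behind.

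*The instance.* We describe unit-time machines and routes through them. To obtain a network, make the machines vertex-disjoint edges. Whenever $e'$ directly follows $e$ on a route, add one connecting edge from the head of $e$ to the tail of $e'$. At any time, at most $q=2Q+2$ packets going directly from $e$ to $e'$ have completed $e$ but not $e'$. Consequently:

(∗) For any class of packets going directly from $e$ to $e'$, its numbers of completions on $e$ and on $e'$ during any time interval differ by at most $q$.

Set $m=(32q)^2$, $m'=400m$, and $h=\lfloor(L-3)/(2m'+2)\rfloor\ge1$. For $G=2^\ell$ with $\ell\ge1$, put
$$C=G^2m\,\big\lceil h\sqrt m/\log_2m\big\rceil .$$
For $G=2$ this is at most $LQ$, so we can choose $G$ with $C\in[C_0,4C_0)$.

There are two machines $u$ and $u'$, and $G$ groups of $h$ cells each. A cell has its own machines $\alpha_0,\dots,\alpha_\ell$, machines $\beta_i,\beta_i'$ for $1\le i\le\ell$, and machines $e_k^+,e_k^-$ for $1\le k\le m'$. It has the following local packets.

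- For each $i$, there are $2^{-i}C$ packets with route $(\alpha_{i-1},\beta_i)$, another $2^{-i}C$ with route $(\alpha_{i-1},\beta_i')$, and $(1-2^{-i})C$ with route $(\beta_i,\beta_i',\alpha_i)$.
- For each $k$, there are $C-C/(2G)$ packets with route $(e_k^+,e_k^-)$.

Each group also has $C/(Gm)$ *through packets* of each of $m$ types. A through packet visits $u$, then the cells of its group in order, and then $u'$. In each cell it visits $\alpha_\ell$, and then one of $e_k^+,e_k^-$ for $k=1,\dots,m'$. The choice is given by the sign of its type in the vector $\chi_k$ of Proposition 5.

Every machine has congestion exactly $C$, and connecting edges have congestion at most $C$. The paths are simple and have length at most $2h(m'+1)+3\le L$. There are $O(C)$ machines, so $N=O(C^2)$.

*A random cell and interval.* Consider a schedule with queues at most $Q$, and let $X$ be its makespan minus $C$, rounded up to an integer. Suppose, for a contradiction, that
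$$X\le\frac{Ghm}{2500\log_2m}.\tag{17}$$
Divide $(0,C]$ into half-open intervals of length $\Delta=Gm/4$. Choose one interval and one cell independently and uniformly at random.

For a machine $e$ of the cell, let $d(e)\ge0$ be $\Delta$ minus its number of completions in the interval. At most $X$ completions on any machine occur after time $C$. Hence
$$\mathbb E\,d(e)\le X\Delta/C\le10^{-4}\sqrt m.\tag{18}$$

Let $n^0$ count, by type, the through packets that complete $\alpha_\ell$ in the interval. Let $n^k$ count those that complete $e_k^+$ or $e_k^-$. We show that (16) usually holds.

At an integer time $t\le C$, at most $t$ packets have completed $u$, and at least $t-X$ have completed $u'$. Thus at most $X$ through packets are inside cells. The sum $\sum_k\|n^k-n^{k-1}\|_1$ is at most the number of through packets inside the chosen cell at the start of the interval, plus the number at its end. Its mean is therefore at most $2X/(Gh)$. By (17) and Markov's inequality, the second condition in (16) fails with probability less than $0.02$.

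Next let $z_i$ be the number of completions on $\alpha_i$ in the interval, not counting packets with route $(\beta_i,\beta_i',\alpha_i)$. Then $z_0=\Delta-d(\alpha_0)$ and $z_\ell=\|n^0\|_1$. For $i\ge1$, the excluded packets have $\Delta-d(\alpha_i)-z_i$ completions on $\alpha_i$. By (∗), their counts on $\beta_i'$ and $\beta_i$ differ from this by at most $q$ and $2q$, respectively.

The other packets on $\beta_i$ and $\beta_i'$ are those of the two classes counted by $z_{i-1}$. Applying (∗) to each of these classes gives
$$|2z_i-z_{i-1}|\le5q+2d(\alpha_i)+d(\beta_i)+d(\beta_i').$$
We also have
$$z_\ell-\frac{z_0}G=\sum_{i=1}^\ell2^{i-1-\ell}(2z_i-z_{i-1}),$$
where the coefficients sum to less than one. With (18) and $q=\sqrt m/32$, this yields $\mathbb E|z_\ell-m/4|\le\sqrt m/6$. The first condition in (16) thus fails with probability less than $0.02$.

*The contradiction.* Applying (∗) to the packets with route $(e_k^+,e_k^-)$ gives
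$$|\chi_k^\top n^k|\le q+d(e_k^+)+d(e_k^-).$$
Whenever (16) holds, Proposition 5 therefore implies
$$\sum_k\big(d(e_k^+)+d(e_k^-)\big)\ge\frac{m'}{32}\cdot\frac{\sqrt m}{32}.$$
This happens with probability at least $0.96$. By (18), however, the mean of the left side is at most $2\cdot10^{-4}m'\sqrt m$. Hence (17) is false.

Finally, $C\le2G^2hm^{3/2}/\log_2m$, $h=\Omega(L/m)$, and $\sqrt m=O(Q)$. It follows that
$$X^2=\Omega\Big(\frac{Ch\sqrt m}{\log m}\Big)=\Omega\Big(\frac{CL}{Q\log(2Q)}\Big).$$
Machine $u'$ cannot start before time one. The makespan is thus at least $C+1$, and hence at least $C+X/2$. ∎

### 5.2. Comparison of the Two Bounds

If $C_{\max}\ge LQ^3$, the square root term dominates in Theorem 2. The instances of Theorem 3 have $\Lambda=O(\log C_{\max})$. Under this condition, the two bounds therefore agree up to logarithmic factors whenever $K_0\Lambda^{12}\le Q\le2^{-12}\sqrt L$.

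The restriction on $Q$ in Theorem 3 is necessary up to such factors. Take $B=\Lambda\sqrt L/\kappa^2$. By Proposition 2(c), a block would have $\|a_A\|_2>\sqrt L$, so no block is created. The proof of Proposition 3 then applies with $\Theta=6BL$ and $\varepsilon=1/N$. It gives queues $O(\Lambda^7\sqrt L+\Lambda^{12})$ and an error that depends on $C_{\max}$ only through $\Lambda$. Queues this large are also within reach of vector rearrangement methods [2, 14], and we mention this case only to locate the threshold.

## 6. THE PACKET ROUTING PROBLEM WITH PATH SELECTION

Suppose that $n$ packets in a simple directed graph with node set $V$ are given only by their sources and destinations, which are distinct for each packet. Following [3], let $C_{\max}$ now be the least possible maximum edge load of a fractional multicommodity flow that meets these demands. It is the value of a linear program, and $C_{\max}\le C^*$.

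**THEOREM 4.** *Let $\Lambda'=\log_2(2n|V|)$. In expected time polynomial in $n$ and $|V|$, one can find paths and a schedule with queues $O(\Lambda'^{12})$ and makespan*
$$C_H\le C_{\max}+O\big(\Lambda'^{9/2}\sqrt{C_{\max}|V|}+\Lambda'^9|V|\big).$$
*In particular, $C_H/C^*\to1$ as $n\to\infty$ in any fixed network.*

*Proof.* Decompose an optimal flow into simple paths, discarding cycles. As in [11], let each packet independently choose a path of its commodity with probability proportional to the flow on that path.

By Bernstein's inequality and a union bound over the edges, the congestion is at most $C_{\max}+O(\sqrt{C_{\max}\Lambda'}+\Lambda')$ with probability at least $\frac12$. Repeat until this holds. Then apply (15) with $L\le|V|$ and $N\le n|V|$. The last assertion follows from $C_{\max}\ge n/|V|^2$. ∎

## 7. CONCLUDING REMARKS

The fluid relaxation predicts that a heavily loaded shop can keep its bottlenecks busy without intermediate storage. Theorem 1 shows that discrete jobs can nearly do the same, for arbitrary routes, with polylogarithmic storage. For packets, Theorems 2 and 3 determine the remaining loss up to logarithmic factors in the range of Section 5.2. There it has the square root form found in [3].

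Our schedules are computed off-line. We have not optimized the powers of $\log N$, and the bounds are not meant for instances of practical size. We do not know whether a universal constant queue size suffices for asymptotically optimal packet routing. Two weaker questions are also open. One is whether queues polylogarithmic in $1/\varepsilon$ alone give a fraction $1-\varepsilon$ of the optimal throughput in every network. The other is whether queues polylogarithmic in the number of edges and paths give exactly the optimal throughput.
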